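# The spectral growth of FB and NR symmetric cone complementarity functions

Claude

*Autonomous unpublished manuscript*

**Abstract** Bi, Pan and Chen showed that the Fischer–Burmeister (FB) and natural residual (NR) functions of a symmetric cone have comparable Euclidean norms, with constants $2\pm\sqrt2$. We ask how far the eigenvalues of one function determine those of the other. We prove that the same constants work in every symmetric norm on every Euclidean Jordan algebra. Individual eigenvalues are not comparable, but they obey a universal law. If one function has eigenvalues of moduli $s_j$, then the $k$th largest modulus for the other is at most an absolute constant times the $k$th largest of the numbers $s_j\,l^{-1/4}e^{-\pi\sqrt l}$, $j,l\ge1$. Real symmetric matrices of large enough order attain this bound up to an absolute factor, in both directions, for each $k$ and each prescribed nonzero spectrum. It follows that the best rank-independent constants in the Schatten quasi-norms, $0<p<1$, are of order $\sqrt p\,(2/(\pi^2p^2))^{1/p}$. We also characterize the nondecreasing losses whose FB and NR merit functions have the same growth uniformly in the rank.

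**Keywords** Symmetric cone · FB and NR complementarity functions · Growth · Eigenvalues · Weak majorization

## 1 Introduction

Let $\mathbb V$ be a Euclidean Jordan algebra of rank $r$ with cone of squares $\mathcal K$. For mappings $F,G:\mathbb V\to\mathbb V$, the symmetric cone complementarity problem asks for $\zeta\in\mathbb V$ with
$$F(\zeta)\in\mathcal K,\qquad G(\zeta)\in\mathcal K,\qquad \langle F(\zeta),G(\zeta)\rangle=0. \tag{1}$$
The violation of (1) at $(x,y)=(F(\zeta),G(\zeta))$ is usually measured by the natural residual (NR) function or the Fischer–Burmeister (FB) function,
$$\phi_{\rm NR}(x,y):=x-(x-y)_+,\qquad \phi_{\rm FB}(x,y):=x+y-(x^2+y^2)^{1/2}.$$
Many algorithms work with $\phi_{\rm FB}$, because its squared norm is smooth. The NR function has a more direct meaning: subtracting it from both $x$ and $y$ produces an exactly complementary pair. We often omit the arguments $(x,y)$.

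Write $s_1(z)\ge s_2(z)\ge\cdots$ for the moduli of the eigenvalues of $z\in\mathbb V$. On the nonnegative orthant, Tseng's scalar inequality [16, Lemma 3.1] applies to each coordinate and gives
$$(2-\sqrt2)\,s_k(\phi_{\rm NR})\le s_k(\phi_{\rm FB})\le(2+\sqrt2)\,s_k(\phi_{\rm NR})\qquad\forall k. \tag{2}$$
For symmetric cones, Bi, Pan and Chen [4] answered a question from [17] by proving
$$(2-\sqrt2)\|\phi_{\rm NR}\|\le\|\phi_{\rm FB}\|\le(2+\sqrt2)\|\phi_{\rm NR}\| \tag{3}$$
in the Euclidean norm. Their proof expands an inner product, so it compares only the sums of the squared eigenvalues. Passing from (3) to the Schatten $p$-norm loses a factor $r^{|1/p-1/2|}$. This suggests a question that we have not seen raised: *how much of (2) survives on a general symmetric cone?*

In this paper we answer it in two steps. First, (2) survives with the same constants after summation over the $k$ largest moduli, so (3) holds in every symmetric norm (Theorem 3.1). Second, (2) itself fails, and we find its replacement. Put
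$$\omega_l:=l^{-1/4}e^{-\pi\sqrt l}\quad(l\ge1),$$
and let $\Omega_k(z)$ be the $k$th largest of the products $s_j(z)\omega_l$, $j,l\ge1$, counted with multiplicity. Then, with an absolute constant $C$,
$$s_k(\phi_{\rm FB})\le C\,\Omega_k(\phi_{\rm NR}),\qquad s_k(\phi_{\rm NR})\le C\,\Omega_k(\phi_{\rm FB}). \tag{4}$$
When the rank is unrestricted, both bounds are optimal up to an absolute factor for every $k$ and every nonzero spectrum on the right (Theorem 3.2). For example, if one residual is a rank-one projection, the largest possible $k$th modulus of the other is of exact order $k^{-1/4}e^{-\pi\sqrt k}$. From (4) we derive the order of the best Schatten constants for $p<1$, and a description of the spectral merit functions that have the same growth uniformly in the rank (Theorems 3.3 and 3.4). We do not optimize the absolute constants in Theorems 3.2 and 3.3.

The proofs express each residual through the other and a difference of two square roots. Such differences were estimated in unitarily invariant norms by Birman, Koplienko and Solomyak [5] and Ando [1], whose inequality we use for Theorem 3.1. Ricard [14] treated Schatten quasi-norms, and Huang, Sukochev and Zanin [11] proved submajorization bounds for $p$th powers, with unspecified constants depending on $p$. Combined with Lemma 3.1 below, their results would already show that the constants in Theorem 3.3 are finite. For low-rank perturbations, Shmueli, Drineas and Avron [15] proved geometric decay at a rate depending on a condition number. Decay of the form $e^{-c\sqrt k}$ is known for classes of Lyapunov and Riccati equations with finite-rank data [9, 13]. For (4) we need more: a bound on each eigenvalue that is optimal for every spectrum of the perturbation and independent of the unperturbed matrix. Propositions 3.1 and 3.2 supply it.

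## 2 Preliminaries

We refer to [6] for Euclidean Jordan algebras and to [3] for matrix inequalities. The algebra $\mathbb V$ need not be simple, and its unit is denoted by $\mathbf 1$. We write $u\succeq v$ if $u-v\in\mathcal K$.

Each $z\in\mathbb V$ has a spectral decomposition $z=\sum_{j=1}^r\lambda_j(z)c_j$, and $\operatorname{tr}z=\sum_j\lambda_j(z)$. Applying a scalar function to the eigenvalues defines a Löwner operator, such as $z_+$, $|z|$ or, on $\mathcal K$, $z^{1/2}$. In particular,
$$\phi_{\rm NR}(x,y)=\tfrac12\big(x+y-|x-y|\big).$$
The square root is monotone: $u\succeq v\succeq0$ implies $u^{1/2}\succeq v^{1/2}$ [8, Prop. 8]. Hence
$$\delta(b,h):=(b^2+h^2)^{1/2}-b\in\mathcal K\qquad\forall b\in\mathcal K,\ h\in\mathbb V.$$

We set $s_j(z)=0$ for $j>r$. A *symmetric norm* is a function $\Phi(s_1(z),\dots,s_r(z))$, where $\Phi$ is a norm on $\mathbb R^r$ invariant under permutations and sign changes. Examples are
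$$\|z\|_{(k)}:=\sum_{j\le k}s_j(z),\qquad \|z\|_p:=\Big(\sum_js_j(z)^p\Big)^{1/p}\quad(1\le p\le\infty).$$
We use the notation $\|z\|_p$ also for $0<p<1$. By Fan's dominance theorem, if $\|u\|_{(k)}\le\|v\|_{(k)}$ for all $k$, then $\|u\|\le\|v\|$ in every symmetric norm.

**Theorem 2.1** ([1, 5]) *For positive semidefinite complex matrices $A,B$ and every unitarily invariant norm,*
$$\|A^{1/2}-B^{1/2}\|\le\big\||A-B|^{1/2}\big\|.$$

For $t>0$ we use the counting functions
$$N(z;t):=\#\{j:s_j(z)>t\},\qquad N^*(z;t):=\#\{(j,l):j,l\ge1,\ s_j(z)\omega_l>t\}.$$
If $N(u;Ct)\le N^*(z;t)$ for all $t>0$, then $s_k(u)\le C\Omega_k(z)$ for all $k$. Put $\omega_0:=1$. Since $\omega_{l+1}\ge e^{-\pi}\omega_l$ for all $l\ge0$, a shift of the index $l$ gives
$$N(z;t)+N^*(z;t)\le N^*(z;e^{-\pi}t). \tag{5}$$
For matrices, Weyl's inequality $s_{i+j-1}(u+v)\le s_i(u)+s_j(v)$ gives
$$N(u+v;t+t')\le N(u;t)+N(v;t'). \tag{6}$$

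The following consequence of the structure theory reduces our inequalities to matrices.

**Lemma 2.1** *Let $\mathbb W$ be the subalgebra of $\mathbb V$ generated by $\mathbf 1,x,y$. There are an integer $\mu\ge1$ and a unital Jordan homomorphism $\rho$ from $\mathbb W$ into the complex Hermitian matrices of order $\mu r$ with the following property. For each $z\in\mathbb W$, the eigenvalues of $\rho(z)$ are those of $z$ in $\mathbb V$, each repeated $\mu$ times.*

*Proof* Write $\mathbb W$ as a direct sum of simple Euclidean Jordan algebras $\mathbb W_i$. By the Shirshov–Cohn theorem, a Jordan algebra generated by two elements and the unit is special, whereas the algebra of $3\times3$ octonionic Hermitian matrices is not [10]. By the classification [6, Chap. V], each $\mathbb W_i$ is therefore a spin algebra or an algebra of real, complex or quaternionic Hermitian matrices. Each of these has a unital representation $\rho_i$ by complex Hermitian matrices.

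The symmetric bilinear forms $\operatorname{Tr}\rho_i(u\circ v)$ and $\operatorname{tr}(u\circ v)$ on $\mathbb W_i$ are associative, and hence proportional [6, Prop. III.4.1]. Evaluating at the unit of $\mathbb W_i$ shows that their ratio is a positive rational number. A direct sum $\rho$ of suitable numbers of copies of the $\rho_i$ thus satisfies $\operatorname{Tr}\rho(z)=\mu\operatorname{tr}z$ on $\mathbb W$, for some integer $\mu\ge1$. Apply this identity to $\mathbf 1,z,z^2,\dots$. □

On a finite spectrum a Löwner operator agrees with a polynomial. Hence $\rho$ maps $\phi_{\rm FB}(x,y)$ to $\phi_{\rm FB}(\rho(x),\rho(y))$, and likewise for $\phi_{\rm NR}$. Moreover, $\rho$ multiplies $N$ and $N^*$ by $\mu$, and $\|\rho(z)\|_{(\mu k)}=\mu\|z\|_{(k)}$.

## 3 Main results

Our starting point is that the equation $\phi_{\rm FB}(x,y)=f$ can be solved explicitly for $x+y$.

**Lemma 3.1** *Let $x,y\in\mathbb V$.*

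(a) *For $f\in\mathbb V$,*
$$\phi_{\rm FB}(x,y)=f\iff x+y=2f+\big((x-y)^2+2f^2\big)^{1/2}.$$
*In particular, $x-y$ and $\phi_{\rm FB}(x,y)$ can be prescribed arbitrarily.*

(b) *Put $f=\phi_{\rm FB}(x,y)$, $w=\phi_{\rm NR}(x,y)$ and $m=w+|x-y|$. Then*
$$w=f+\tfrac1{\sqrt2}\,\delta\big(\tfrac1{\sqrt2}|x-y|,\,f\big), \tag{7}$$
$$f=w-2(-m)_+-\delta(|m|,w). \tag{8}$$

*Proof* (a) Let $a=x+y$ and $d=x-y$, so that $a^2+d^2=2(x^2+y^2)$. Expanding the squares shows that
$$2(a-f)^2=a^2+d^2\iff(a-2f)^2=d^2+2f^2.$$
It remains to show that, under these equations, $a-f\in\mathcal K$ if and only if $a-2f\in\mathcal K$. If $a-f\in\mathcal K$, monotonicity of the square root gives $2(a-f)\succeq\sqrt2(a-f)\succeq|a|\succeq a$, so $a-2f\in\mathcal K$. If $a-2f\in\mathcal K$, it gives $a-2f\succeq\sqrt2|f|\succeq-f$, so $a-f\in\mathcal K$.

(b) Substituting (a) into $w=\frac12(a-|d|)$ gives (7). Since $m=\frac12(a+|d|)$, we have $m+w=x+y$ and $m^2+w^2=x^2+y^2$. Thus $f=w+m-|m|-\delta(|m|,w)$, which is (8). □

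**Theorem 3.1** *For every Euclidean Jordan algebra $\mathbb V$ and every symmetric norm on it,*
$$(2-\sqrt2)\|\phi_{\rm NR}(x,y)\|\le\|\phi_{\rm FB}(x,y)\|\le(2+\sqrt2)\|\phi_{\rm NR}(x,y)\|\qquad\forall x,y\in\mathbb V.$$
*Both constants are attained.*

*Proof* By Fan's theorem and Lemma 2.1, it suffices to treat the norms $\|\cdot\|_{(k)}$ on Hermitian matrices. Theorem 2.1 with $A=b^2+h^2$ and $B=b^2$ gives $\|\delta(b,h)\|_{(k)}\le\|h\|_{(k)}$. By (7), $\|w-f\|_{(k)}\le\|f\|_{(k)}/\sqrt2$, and so
$$\big(1-\tfrac1{\sqrt2}\big)\|f\|_{(k)}\le\|w\|_{(k)}\le\big(1+\tfrac1{\sqrt2}\big)\|f\|_{(k)}.$$
This is the assertion, since $(1\pm1/\sqrt2)^{-1}=2\mp\sqrt2$. The two constants are attained at $x=y=\mathbf 1$ and $x=y=-\mathbf 1$. □

To treat individual eigenvalues we need two scalar estimates. Part (b) below is a version of the classical constructions of Newman [12] and Ganelius [7]. We prove it in the form that we use.

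**Lemma 3.2** (a) *For every integer $i\ge1$,*
$$\prod_{l\ge1,\ l\ne i}\coth\frac{\pi|\sqrt l-\sqrt i|}{2}\le i^{-1/2}e^{\pi\sqrt i}.$$

(b) *For every integer $q\ge1$ there are $\xi_1,\dots,\xi_{q^2+q}>0$ such that $B_q(z):=\prod_l\frac{z-\xi_l}{z+\xi_l}$ satisfies*
$$|B_q(z)|\le e^{4-\pi q}z\qquad\forall z>1.$$

*Proof* Let
$$g(u):=\log\coth\frac{|u|}2=2\sum_{n\ge1\text{ odd}}\frac{e^{-n|u|}}n,\qquad g(0):=+\infty.$$
The function $g$ is even, positive and decreasing on $(0,\infty)$. The series gives $\int_0^\infty g=\pi^2/4$ and $\int_0^\infty ug(u)\,du\le\pi^2/4$. For $u>0$, $v\ge0$ and $0<\theta\le1$, the series and the concavity of $\tanh$ give
$$g(u+v)\le e^{-v}g(u),\qquad g(u)\ge\log\frac2u,\qquad g(\theta u)\le g(u)+\log\frac1\theta. \tag{9}$$

Fix $u=\pi\sqrt\tau>0$ and put $G(t):=g(\pi\sqrt t-u)$ for $t\ge0$. Since $g$ is even,
$$\int_0^\infty G=\frac2{\pi^2}\int_0^\infty vg(v-u)\,dv=u+\frac2{\pi^2}\int_0^\infty vg(v+u)\,dv\in\big[u,u+\tfrac12\big]. \tag{10}$$
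The functions $e^{\pm n\pi\sqrt t}$ are convex for $t\ge\frac12$. Hence $G$ is convex on each subinterval of $[\frac12,\infty)$ that avoids $\tau$.

(a) Take $\tau=i$. By convexity, $G(l)\le\int_{l-1/2}^{l+1/2}G$ for positive integers $l\ne i$. For $|t-i|\le\frac12$ we have
$$|\pi\sqrt t-u|\le\frac{\pi/2}{\sqrt i+\sqrt{i/2}}\le\frac1{\sqrt i},$$
and so $G(t)\ge\log(2\sqrt i)$. By (10),
$$\sum_{l\ne i}G(l)\le\pi\sqrt i+\tfrac12-\log(2\sqrt i)\le\pi\sqrt i-\tfrac12\log i.$$

(b) We first prove that
$$\sum_{l\ge1}g(\pi\sqrt l-u)\ge u-4\qquad\forall u\in\mathbb R. \tag{11}$$
This is clear if $u\le\pi$ or if $\tau$ is an integer. Otherwise $i<\tau<i+1$ for an integer $i\ge1$. The trapezoidal inequality for convex functions, on $[1,i]$ and on $[i+1,\infty)$, gives
$$\sum_{l\ge1}G(l)\ge\int_0^\infty G-\int_0^1G-\int_i^{i+1}G+\frac{G(i)+G(i+1)}2. \tag{12}$$
Here $\int_0^1G\le\frac2\pi\int_0^\pi g(u-v)\,dv\le\frac\pi2$. Put $\gamma=\pi(\sqrt{i+1}-\sqrt i)$. Then $G(i),G(i+1)\ge g(\gamma)$, and $|\pi\sqrt t-u|\ge\gamma|t-\tau|/2$ on $[i,i+1]$. By (9),
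$$\int_i^{i+1}G\le g(\gamma)+\int_i^{i+1}\log\frac2{|t-\tau|}\,dt\le g(\gamma)+1+\log4.$$
Since $\frac\pi2+1+\log4<4$, (10) and (12) give (11).

Now choose $\xi_l=e^{\pi(q-\sqrt l)}$ for $l\le q^2$, and let the remaining $q$ numbers equal $1$. Write $z=e^{\pi q-u}$ with $u<\pi q$. An integral comparison gives
$$\sum_{l>q^2}e^{\pi q-\pi\sqrt l}\le\frac{2q}\pi+\frac2{\pi^2}\le q.$$
Using the first inequality of (9) and then (11), we obtain
$$-\log|B_q(z)|=\sum_{l\le q^2}g(\pi\sqrt l-u)+q\,g(\pi q-u)\ge\sum_{l\ge1}g(\pi\sqrt l-u)\ge u-4.$$
This is the required bound. □

The matrix $D=\delta(b,h)$ solves the Riccati equation $D^2+bD+Db=h^2$, as noted in [15]. We read it as a Lyapunov equation whose *coefficient* is $D$, so that $b$ enters only through its positivity. The splitting by a rational function in the next proof is standard for Lyapunov equations; see [2].

**Proposition 3.1** *Let $C_1=\sqrt6\,e^{4+2\pi}$. For Hermitian matrices $b\succeq0$ and $h$,*
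$$N(\delta(b,h);C_1t)\le N^*(h;t)\qquad\forall t>0.$$

*Proof* By homogeneity we may assume $C_1t=1$. Let $d_1,\dots,d_n$ be the eigenvalues of $D=\delta(b,h)$ that exceed $1$, so that $n=N(D;1)$. We may assume $n\ge1$. Put $\Delta=\operatorname{diag}(d_1,\dots,d_n)$ and $s_j=s_j(h)$.

Compressing the Riccati equation to the corresponding spectral subspace of $D$ gives
$$\Delta^2+b'\Delta+\Delta b'=\sum_js_j^2v_jv_j^*. \tag{13}$$
Here $b'\succeq0$, and the $v_j$ are the projections of an orthonormal eigenbasis of $h$. In particular, $\|v_j\|\le1$ and $\sum_jv_jv_j^*=I$.

Consider the order-preserving linear map
$$T(X):=2\Delta^{-1/2}\Big(\int_0^\infty e^{-\tau\Delta}Xe^{-\tau\Delta}\,d\tau\Big)\Delta^{-1/2},\qquad T(X)_{\alpha\beta}=\frac{2X_{\alpha\beta}}{\sqrt{d_\alpha d_\beta}\,(d_\alpha+d_\beta)}.$$
It sends the left side of (13) to $I+2\Delta^{-1/2}b'\Delta^{-1/2}\succeq I$. Also $T(I)=\Delta^{-2}\preceq I$, so the terms with $s_j^2\le\frac12$ contribute at most $\frac12I$ on the right. With $J=\{j:s_j^2>\frac12\}$, it follows that
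$$I\preceq\sum_{j\in J}2s_j^2\,T(v_jv_j^*). \tag{14}$$

For the function $B_q$ of Lemma 3.2(b), telescoping gives
$$\frac{1-B_q(z)B_q(z')}{z+z'}=\sum_{l=1}^{q^2+q}\kappa_l(z)\kappa_l(z'),\qquad \kappa_l(z):=\frac{\sqrt{2\xi_l}}{z+\xi_l}\prod_{i<l}\frac{z-\xi_i}{z+\xi_i}.$$
Thus, for $\|v\|\le1$, the matrix $T(vv^*)$ is the sum of a Hermitian matrix of rank at most $q^2+q$ and the positive semidefinite matrix $T(B_q(\Delta)vv^*B_q(\Delta))$. The latter has trace
$$\|\Delta^{-1}B_q(\Delta)v\|^2\le e^{8-2\pi q}.$$

Apply this splitting to each term of (14), with an integer $q_j\ge1$ to be chosen. We obtain $I\preceq R+S$, where $\operatorname{rank}R\le\sum_{j\in J}(q_j^2+q_j)$ and $S\succeq0$. Taking the trace over $\ker R$ gives $n-\operatorname{rank}R\le\operatorname{Tr}S$. With $A_j:=\sqrt2e^4s_j>1$, this yields
$$n\le\sum_{j\in J}\big(q_j^2+q_j+A_j^2e^{-2\pi q_j}\big).$$

Let $q_j$ be the least positive integer with $A_j\omega_{q_j^2}\le1$. Then $A_j^2e^{-2\pi q_j}\le q_j$, so
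$$n\le\sum_{j\in J}(q_j+1)^2.$$
By minimality, and because $\omega_0=1$, we have $A_j\omega_{(q_j-1)^2}>1$. Since $\omega_{(q-1)^2}\le\sqrt3e^{2\pi}\omega_{(q+1)^2}$ for all $q\ge1$, it follows that $C_1s_j\omega_l>1$ for $1\le l\le(q_j+1)^2$. Hence $n\le N^*(h;1/C_1)$. □

*Remark 3.1* For positive semidefinite matrices $A,B$ we have $A^{1/2}-B^{1/2}\preceq\delta\big(B^{1/2},((A-B)_+)^{1/2}\big)$, and likewise with $A$ and $B$ exchanged. Counting positive and negative eigenvalues separately gives a pointwise companion of Theorem 2.1:
$$s_k(A^{1/2}-B^{1/2})\le C_1\,\Omega_k\big(|A-B|^{1/2}\big).$$

From now on, $(\phi,\psi)$ denotes either $(\phi_{\rm NR},\phi_{\rm FB})$ or $(\phi_{\rm FB},\phi_{\rm NR})$. The next proposition provides the extremal examples.

**Proposition 3.2** *Let $k\ge1$, $0<\varepsilon\le1$ and $\eta\in\{1,-1\}$. There are real symmetric matrices $x,y$ of order $k+1$ such that $\phi(x,y)=\eta P$ for a rank-one orthogonal projection $P$, and*
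$$s_i(\psi(x,y))\ge\frac{\sqrt\varepsilon}{80}\,e^{-(\pi+\varepsilon)\sqrt i},\qquad i=1,\dots,k.$$

*Proof* We first construct $b\succeq P$ for which $\delta(b,P)$ has prescribed eigenvalues. With all indices running from $1$ to $k+1$, put
$$d_i=e^{-(\pi+\varepsilon)\sqrt i},\qquad D=\operatorname{diag}(d_i),\qquad H=\Big[\frac1{d_i+d_j}\Big],\qquad\beta_i=\prod_{l\ne i}\frac{d_i+d_l}{d_i-d_l}.$$
The Cauchy matrix $H$ is positive definite, being the Gram matrix of the functions $e^{-d_it}$ on $(0,\infty)$. We recall how to invert it. Let $\iota$ be the all-ones vector. Evaluating the partial fraction expansion
$$\prod_l\frac{z-d_l}{z+d_l}=1-\sum_j\frac{2d_j\beta_j}{z+d_j}$$
at $z=d_i$ gives $H^{-1}\iota=(2d_j\beta_j)_j$. Multiplying $DH+HD=\iota\iota^T$ by $H^{-1}$ on both sides then gives
$$(H^{-1})_{ij}=\frac{4d_i\beta_id_j\beta_j}{d_i+d_j}.$$

Since $\coth$ is decreasing, Lemma 3.2(a) shows that $d_i|\beta_i|\le i^{-1/2}e^{-\varepsilon\sqrt i}$. Also $\sqrt{d_id_j}/(d_i+d_j)\le e^{-\pi|\sqrt i-\sqrt j|/2}$. Hence $Q:=D^{1/2}H^{-1}D^{1/2}$ satisfies
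$$|Q_{ij}|\le4\,i^{-1/2}e^{-\varepsilon\sqrt i}\;j^{-1/2}e^{-\pi|\sqrt i-\sqrt j|/2}.$$
The interval $[\sqrt{j-1},\sqrt j]$ has length between $\frac12j^{-1/2}$ and $1$, so
$$\sum_jj^{-1/2}e^{-\pi|\sqrt i-\sqrt j|/2}\le2e^{\pi/2}\int_{\mathbb R}e^{-\pi|t|/2}\,dt<12.5.$$
Together with $\sum_ii^{-1/2}e^{-\varepsilon\sqrt i}\le2/\varepsilon$, this gives $\sum_{i,j}|Q_{ij}|\le100/\varepsilon$. We may therefore choose a vector $v$ with positive entries such that
$$v_i^2\ge\sum_j|Q_{ij}|\quad\forall i,\qquad\|v\|=10/\sqrt\varepsilon.$$

Let $V=\operatorname{diag}(v_i)$ and $M=VHV$. Diagonal dominance gives $V^2\succeq Q$, and inverting this inequality gives $M\succeq D$. Moreover, $MD+DM=vv^T$, so
$$v^TM^{-1}v=2\operatorname{Tr}D\le2\int_0^\infty e^{-\pi\sqrt t}\,dt=\frac4{\pi^2}<\frac12.$$
Thus $M\succeq2vv^T$. Define
$$P=\frac{vv^T}{\|v\|^2},\qquad b=\frac{M-\frac12D}{\|v\|}.$$
Then $b\succeq M/(2\|v\|)\succeq\|v\|P\succeq P$ and $(b+D/\|v\|)^2=b^2+P$. Therefore
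$$\delta(b,\eta P)=\frac{\sqrt\varepsilon}{10}D.$$

If $\phi=\phi_{\rm NR}$, take $x=b$ and $y=\eta P$. Since $x-y\succeq0$, we get $\phi_{\rm NR}=\eta P$ and $\phi_{\rm FB}=\eta P-\delta(b,\eta P)$.

If $\phi=\phi_{\rm FB}$, use Lemma 3.1(a) to prescribe $x-y=\sqrt2\,b$ and $\phi_{\rm FB}=\eta P$. By (7), $\phi_{\rm NR}=\eta P+\delta(b,\eta P)/\sqrt2$.

Since $P$ has rank one, Weyl's inequality gives in both cases
$$s_i(\psi)\ge\frac{\sqrt\varepsilon}{10\sqrt2}\,d_{i+1}\ge\frac{\sqrt\varepsilon}{10\sqrt2}\,e^{-(\pi+1)(\sqrt2-1)}d_i\ge\frac{\sqrt\varepsilon}{80}\,d_i.\qquad\square$$

The two propositions together give the replacement for (2).

**Theorem 3.2** *Let $C=4e^{2\pi}C_1$. The following statements hold for both choices of $(\phi,\psi)$.*

(a) *In every Euclidean Jordan algebra $\mathbb V$,*
$$s_k(\psi(x,y))\le C\,\Omega_k(\phi(x,y))\qquad\forall x,y\in\mathbb V,\ k\ge1.$$

(b) *For any $k\ge1$ and any nonzero real numbers $\sigma_1,\dots,\sigma_n$, there are real symmetric matrices $x,y$ of some order such that the nonzero eigenvalues of $\phi(x,y)$ are exactly $\sigma_1,\dots,\sigma_n$, and*
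$$s_k(\psi(x,y))\ge\tfrac1{220}\,\Omega_k(\phi(x,y)).$$

*Proof* (a) By Lemma 2.1, it suffices to prove $N(\psi;Ct)\le N^*(\phi;t)$ for Hermitian matrices and all $t>0$. Let $f,w,m$ be as in Lemma 3.1(b). From (7), (6), Proposition 3.1 and (5),
$$N(w;2C_1t)\le N(f;t)+N^*(f;t)\le N^*(f;e^{-\pi}t).$$
For the other direction, $-m\preceq-w$ implies $s_j((-m)_+)\le s_j(w)$ for all $j$. Apply (6) to the three terms of (8), with thresholds $C_1t$, $2C_1t$ and $C_1t$. Proposition 3.1 and two applications of (5) give
$$N(f;4C_1t)\le2N(w;t)+N^*(w;t)\le N^*(w;e^{-2\pi}t).$$
Rescaling $t$ proves both inequalities.

(b) Since $80e<220$, Proposition 3.2 with $\varepsilon=k^{-1/2}$ gives a pair with
$$\phi=\eta P,\qquad s_k(\psi)\ge\omega_k/220. \tag{15}$$
Let $t$ be the $k$th largest of the products $|\sigma_j|\omega_l$, and put $k_j=\#\{l\ge1:|\sigma_j|\omega_l\ge t\}$. Then $\sum_jk_j\ge k$.

For each $j$, take the pair in (15) with index $\max\{k_j,1\}$ and $\eta=\operatorname{sign}\sigma_j$, and multiply it by $|\sigma_j|$. For this pair, the only nonzero eigenvalue of $\phi$ is $\sigma_j$, and $\psi$ has at least $k_j$ eigenvalues of modulus at least $t/220$. The direct sum of these pairs has the required properties. □

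We now apply Theorem 3.2 to measures of size that are not norms. For $0<p\le\infty$, let $K_p(\phi,\psi)$ be the least constant $K$ such that $\|\psi(x,y)\|_p\le K\|\phi(x,y)\|_p$ for all $x,y$ in all Euclidean Jordan algebras. By Theorem 3.1,
$$K_p(\phi_{\rm NR},\phi_{\rm FB})=2+\sqrt2,\qquad K_p(\phi_{\rm FB},\phi_{\rm NR})=(2-\sqrt2)^{-1}\qquad(1\le p\le\infty).$$

**Theorem 3.3** *For each $0<p<1$, both inequalities in (3) fail for $\|\cdot\|_p$ on real symmetric $2\times2$ matrices. Moreover, there are absolute constants $c_2,C_2>0$ such that, for both choices of $(\phi,\psi)$,*
$$c_2\sqrt p\,\Big(\frac2{\pi^2p^2}\Big)^{1/p}\le K_p(\phi,\psi)\le C_2\sqrt p\,\Big(\frac2{\pi^2p^2}\Big)^{1/p}\qquad(0<p<1).$$

*Proof* Let $E=\operatorname{diag}(1,0)$, let $U$ be the $2\times2$ all-ones matrix, and let $t\downarrow0$. A nonzero positive semidefinite $2\times2$ matrix $A$ satisfies
$$A^{1/2}=\frac{A+\sqrt{\det A}\,I}{(\operatorname{Tr}A+2\sqrt{\det A})^{1/2}}.$$

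First take $x=-E+tU$ and $y=-E$. Then $\phi_{\rm NR}=-E$ and $\det(x^2+y^2)=3t^2$. The formula shows that $\phi_{\rm FB}$ has eigenvalues
$$-(2+\sqrt2)+O(t),\qquad\big(1-\sqrt{3/2}\big)t+O(t^2).$$

Next prescribe $x-y=tU$ and $\phi_{\rm FB}=E$. Since $\det(t^2U^2+2E)=4t^2$, the formula and (7) show that $\phi_{\rm NR}$ has eigenvalues
$$(2-\sqrt2)^{-1}+O(t),\qquad\tfrac12(\sqrt2-1)t+O(t^2).$$
In each case the small eigenvalue contributes a term of order $t^p$ to $\|\psi\|_p^p$, which dominates the error $O(t)$. This proves the first assertion.

Theorem 3.2(a) gives $K_p^p\le C^p\sum_{l\ge1}\omega_l^p$, and
$$\sum_{l\ge1}\omega_l^p\le\int_0^\infty t^{-p/4}e^{-p\pi\sqrt t}\,dt=2\Gamma\big(2-\tfrac p2\big)(\pi p)^{p/2-2}\le\frac2{\pi^2p^2}(\pi p)^{p/2}.$$
Hence we may take $C_2=\sqrt\pi\,C$.

For the lower bound, apply Proposition 3.2 with $\varepsilon=p$ and let $k\to\infty$. With $\alpha=p(\pi+p)$,
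$$\Big(\frac{80K_p}{\sqrt p}\Big)^p\ge\int_1^\infty e^{-\alpha\sqrt t}\,dt\ge\frac{2e^{-\alpha}}{\alpha^2}=\frac2{\pi^2p^2}\cdot\frac{e^{-\alpha}}{(1+p/\pi)^2}\ge\frac{2e^{-5p}}{\pi^2p^2}.$$
Hence we may take $c_2=e^{-5}/80$. □

Finally, let $\chi:[0,\infty)\to[0,\infty)$ be a nondecreasing loss with $\chi(0)=0$, and put $\Psi_\chi(z):=\sum_j\chi(s_j(z))$. If $\chi$ vanishes only at zero, then $\Psi_\chi(\phi_{\rm FB})$ and $\Psi_\chi(\phi_{\rm NR})$ are merit functions for (1).

**Theorem 3.4** *For a nondecreasing loss $\chi$ with $\chi(0)=0$, the following are equivalent.*

(i) *There is $K>0$ such that, for all $x,y$ in all Euclidean Jordan algebras,*
$$K^{-1}\Psi_\chi(\phi_{\rm NR}(x,y))\le\Psi_\chi(\phi_{\rm FB}(x,y))\le K\Psi_\chi(\phi_{\rm NR}(x,y)).$$

(ii) *There are $L\ge1$ and $\theta\in(0,1)$ such that*
$$\chi(2t)\le L\chi(t)\quad\text{and}\quad\chi(\theta t)\le\tfrac12\chi(t)\qquad\forall t>0.$$

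*Proof* Assume (i). The scalars $x=y=-t$ give $\chi(2t)\le\chi((2+\sqrt2)t)\le K\chi(t)$. The pair in (15), multiplied by $t$, gives $k\,\chi(\omega_kt/220)\le K\chi(t)$. Choose $k\ge2K$ and $\theta=\omega_k/220$ to obtain (ii).

Assume (ii), and define $\alpha>0$ by $\theta^\alpha=\frac12$. Iterating the two conditions gives $\chi(Ct)\le L'\chi(t)$ for some constant $L'$, and $\chi(\lambda t)\le2\lambda^\alpha\chi(t)$ for $0<\lambda\le1$. By Theorem 3.2(a),
$$\Psi_\chi(\psi)\le\sum_{j,l\ge1}\chi\big(C\omega_ls_j(\phi)\big)\le2L'\Big(\sum_{l\ge1}\omega_l^\alpha\Big)\Psi_\chi(\phi).$$
The series converges, and the estimate holds for both choices of $(\phi,\psi)$. This proves (i). □

On nonnegative orthants, (2) shows that the first condition in (ii) is enough. The second is therefore forced by noncommutativity. For instance, the loss $\chi(t)=\log(1+t^2)$ gives FB and NR merit functions with the same growth uniformly over all orthants, but not uniformly over all positive semidefinite cones.
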